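\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\D{{\mathcal D}}
\def\dist{{\rm dist}}

\title{On the critical observation time for oracle estimation in dynamical systems with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation and selection of the drift parameters of a dynamical system with noise of size $\ve$, observed on $[0,T]$. The limit trajectory need not identify the parameter, and the information matrix may be singular. Suppose that $m$ derivatives in the state variable separate the true drift from every other submodel of equal or smaller size. We construct a penalized estimator which has the oracle properties for fixed $T$ if $m=0$, for $T\gg\log(1/\ve)$ if $m=1$, and for $T\gg\ve^{2-2m}$ if $m\ge2$. The state must stay bounded, but no ergodicity is required. No procedure can improve these horizons, and for $m\geq2$ the $l^p$-penalized likelihood, $0\le p\le 1$, does not attain them in general. For analytic vector fields a finite $m$ exists whenever the true submodel is the unique sparsest one representing the field.
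\end{abstract}

\medskip
{\bf Keywords:} dynamical systems, small noise, model selection, oracle properties, identifiability, singular information.

\section{Introduction}

A differential equation fitted to data is seldom exact, and what it leaves out is often represented by a small random forcing. The resulting processes $\de X_t=S_t(\theta,X)\de t+\ve\de W_t$, $0\le t\le T$, are treated in \citet{FW}, and their statistical theory in \citet{Kuto}. In applications the form of the drift is often unknown. One then lists many candidate terms and lets the data decide which coefficients vanish \citep{Brunton}.

In linear regression this is done by adding a penalty $\lambda\sum_j|\theta_j|^p$ to the least squares criterion \citep{Knight}. The choice $p=1$ gives the Lasso \citep{Tib}, while $p=0$ counts the non-null coefficients, as AIC and BIC do. A procedure has the oracle properties if it finds the null coefficients and estimates the others as well as if the right submodel had been given \citep{Zou}.

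\citet{DGI} brought this approach to small noise systems by penalizing the distance between $X$ and the noiseless trajectory $x(\theta)$. Their Theorem 4 gives the oracle properties of an adaptive Lasso for scalar $X$ and fixed $T$. It requires that $x(\theta)$ identify the whole parameter and that the Gram matrix of its derivatives in $\theta$ be nonsingular. Both conditions fail as soon as the trajectory obeys a linear relation among the candidate terms, as it may at an equilibrium or under a conservation law. For instance, the planar fields
\begin{equation}\label{circle}
(-x_2,x_1)\qquad\text{and}\qquad (x_1^2+x_2^2)(-x_2,x_1)
\end{equation}
generate the same motion on the unit circle, and sparse regression methods confuse them in practice \citep{MMT}.

In this work we remove both conditions. The noise moves the state slightly off the trajectory and so reveals derivatives of the drift in the state variable. Suppose that derivatives up to order $m$ distinguish the true drift from the other submodels of equal or smaller size. We obtain the oracle properties under the condition
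\begin{equation}\label{horizon}
\begin{cases}
T\text{ bounded away from zero}, & m=0,\\
T/\log(1/\ve)\to\infty, & m=1,\\
T\ve^{2m-2}\to\infty, & m\ge2,
\end{cases}
\end{equation}
and we prove that the last two requirements cannot be weakened. The state is multidimensional, and the drift may be nonlinear in $\theta$ and have memory. The setting of \citet{DGI} falls under $m=0$, and there we also lower the limit covariance to the inverse Fisher information. We ask for more smoothness of the coefficients than they do, and we use a different estimator, whose computation we do not address.

For the estimators of \citet{DGI}, a law of the iterated logarithm was given by \citet{Mao}. Oracle theorems for general stochastic processes with a nondegenerate limit contrast are in \citet{SY}, and for high-dimensional diffusions with fixed noise in \citet{MPP}. \citet{YY} allow non-identifiable models and let the penalty choose a most parsimonious value. Our case $m=0$ rests on the same principle, whereas for $m\ge1$ the data must decide between values that parsimony cannot separate. That random disturbances excite linearly parametrized analytic systems was shown, in discrete time and at a fixed noise level, by \citet{Musavi}. The general theory of stochastic regression asks that the smallest eigenvalue of the information dominate the logarithm of the largest \citep{LaiWei,Khamaru}; see \citet{Wang} for sparse recovery under weak excitation. At a stable equilibrium with $m\geq2$, this eigenvalue condition exceeds \eqref{horizon} by a factor $\log(1/\ve)$. We show that penalized likelihood cannot avoid this factor in general, and we remove it by adding to the contrast a measure of dependence between successive residuals. Estimation through residual dependence is a known idea in time series \citep[e.g.][]{Velasco}.

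Section \ref{s2} contains the model, the assumptions and the estimator. Section \ref{s3} proves consistency in selection and the oracle properties. Section \ref{s4} shows that \eqref{horizon} is optimal.

\section{The selection problem for dynamical systems with small noise}\label{s2}

Let $W$ be a $d$-dimensional Wiener process for a filtration $\{\mathcal F_t\}$. We observe on $[0,T]$ the solution of
\begin{equation}\label{model}
\de X_t=S_t(\theta,X)\de t+\ve\de W_t,\qquad
S_t(\theta,X)=V(\theta,t,X_t)+\int_0^tK(\theta,t,s,X_s)\de s,
\end{equation}
with $X_0=x_0$ non random. The noise level $\ve$ is known and tends to zero. The horizon $T=T_\ve\ge T_0>0$ may be fixed or not. The set $\Theta\subset\mathbb R^q$ is bounded, open and convex, and $\theta^*\in\Theta$ is the true value.

We write $P_\theta$ for the law of $X$, and $P=P_{\theta^*}$. The abbreviation w.h.p.\ means with $P$-probability tending to one. Positive constants $c,C$ may depend on the model and on $\theta^*$, but not on $\ve$, $T$, $\theta$ or the tuning sequences. Fix an integer $m\ge0$.

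\begin{assumption}\label{A1}
For $i\le1$, $|\alpha|\le m+1$ and $|\beta|\le2$, the derivatives $\partial_t^i\partial_x^\alpha\partial_\theta^\beta$ of $V$ and $K$ exist and are continuous, for $\theta$ in a neighbourhood of $\bar\Theta$. For $\theta\in\bar\Theta$, $0\le s\le t\le T$ and $x$ in any given ball, those of $V$ are bounded by a constant and those of $K$ by $\bar K(t-s)$, where $\bar K$ is bounded and integrable. These bounds do not depend on $\ve$.
\end{assumption}

\begin{assumption}\label{A2}
There is $R>0$ such that $\sup_{t\le T}|X_t|<R$ w.h.p.
\end{assumption}

If the solution explodes before $T$, the estimators may be given any value. Put $S^0_t=S_t$ and $S^\alpha_t(\theta,X)=\partial_x^\alpha V(\theta,t,X_t)$ for $|\alpha|\ge1$, and define
$$
g^\alpha_t(\theta)=S^\alpha_t(\theta^*,X)-S^\alpha_t(\theta,X),\qquad g_t=g_t^0,\qquad
\D(\theta)=\frac1{\ve^2}\int_0^T|g_t(\theta)|^2\de t .
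$$
Let $J(\theta)=\{j:\theta_j\ne0\}$, $J^*=J(\theta^*)$ and $q_0=\#J^*$. The \emph{competitors} of $\theta^*$ form the set
$$
\mathcal R=\{\theta\in\bar\Theta:\ \#J(\theta)\le q_0,\ J(\theta)\ne J^*\}.
$$
It is compact, being a finite union of sets $\bar\Theta_J=\{\theta\in\bar\Theta:J(\theta)\subset J\}$.

\begin{assumption}\label{A3}
There is $\kappa>0$ such that, w.h.p.,
$$
\frac1T\int_0^T\sum_{|\alpha|\le m}|g^\alpha_t(\theta)|^2\de t\ge\kappa\qquad\text{for all }\theta\in\mathcal R .
$$
\end{assumption}

We now show how to check these assumptions. Call the model \emph{autonomous} if $S_t(\theta,X)=V(\theta,X_t)$, and in that case write $V^*=V(\theta^*,\cdot)$. We say that $\theta$ has \emph{contact of order $m$} at $x$ if $V(\theta,\cdot)-V^*$ vanishes at $x$ together with its derivatives up to order $m$. A compact set $\Gamma$ is \emph{stable} if near $\Gamma$ there is a $C^2$ function $U$ with
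$$
c\,\dist(\cdot,\Gamma)^2\le U\le C\,\dist(\cdot,\Gamma)^2,\qquad \langle\nabla U,V^*\rangle\le-cU .
$$
Linearly stable equilibria and limit cycles of smooth fields are the standard examples.

\begin{proposition}\label{check}
Let Assumption \ref{A1} hold. In (b)--(e) let the model be autonomous and let $\ve^2\log T\to0$.
\begin{itemize}
\item[(a)] Let $T$ be fixed. Suppose that the solution $x(\theta^*)$ of \eqref{model} with $\ve=0$ exists on $[0,T]$ and solves that equation for no competitor. Then Assumptions \ref{A2} and \ref{A3} hold with $m=0$.
\item[(b)] Let $U$ be $C^2$ on an open set containing $x_0$, and let $u>U(x_0)$. If $\{U\le u\}$ is compact and $\langle\nabla U,V^*\rangle<0$ on $\{U=u\}$, then $X$ stays in $\{U<u\}$ w.h.p., so Assumption \ref{A2} holds.
\item[(c)] If $\Gamma$ is stable and $x_0\in\Gamma$, then
\begin{equation}\label{near}
\sup_{t\le T}\dist(X_t,\Gamma)\to0\quad\text{in probability},
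\end{equation}
and for every integer $k\ge1$
\begin{equation}\label{mom}
\dist(X_T,\Gamma)^{2k}+\int_0^T\dist(X_t,\Gamma)^{2k}\de t=O_P(\ve^{2k}T).
\end{equation}
\item[(d)] Let \eqref{near} hold for a compact set $\Gamma$. Assumption \ref{A3} holds if no competitor has contact of order $m$ at any point of $\Gamma$. If $\Gamma$ is a periodic orbit of $V^*$ and $T\to\infty$, it suffices that no competitor has such contact along the whole of $\Gamma$.
\item[(e)] Let \eqref{near} hold for a compact set $\Gamma$. If $V$ is $C^\infty$ and analytic in $x$, and $V(\theta,\cdot)\not\equiv V^*$ for $\theta\in\mathcal R$, then Assumption \ref{A3} holds for some finite $m$. If $V=V_0+\sum_j\theta_jA_j$, where the $A_j$ are distinct monomial fields $x^\gamma e_i$, $q_0\ge 1$, and $\Gamma$ avoids the coordinate hyperplanes, then it holds with $m=2q_0-1$, whatever the degrees.
\end{itemize}
\end{proposition}

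\begin{proof}
(a) By Gronwall's lemma $X\to x(\theta^*)$ uniformly, in probability. With $x(\theta^*)$ in place of $X$, the integral in Assumption \ref{A3} is continuous and positive on the compact set $\mathcal R$.

(b) Choose $u'\in(U(x_0),u)$ such that $\langle\nabla U,V^*\rangle\le-c$ on $\{u'\le U\le u\}$. The generator of $X$ maps $f=\exp\{a(U-u')/\ve^2\}$ to
$$
a\ve^{-2}f\left(\langle\nabla U,V^*\rangle+\tfrac a2|\nabla U|^2+\tfrac{\ve^2}2\Delta U\right).
$$
For a small fixed $a>0$ and small $\ve$, this is negative on $\{u'\le U\le u\}$ and at most $C\ve^{-2}$ on $\{U\le u'\}$. By optional stopping, the exit time $\tau$ from $\{U<u\}$ satisfies
$$P(\tau\le T)\le(1+CT\ve^{-2})e^{-a(u-u')/\ve^2}\to0.$$

(c) Part (b) applies for every small $u$, which gives \eqref{near}. Since $|\nabla U|^2\le CU$ near $\Gamma$, the generator applied to $U^k$ is at most $-cU^k+C\ve^2U^{k-1}\le-\frac c2U^k+C'\ve^{2k}$. Hence
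$$E\Big[U^k(X_{T\wedge\tau})+\frac c2\int_0^{T\wedge\tau}U^k(X_t)\de t\Big]\le C'\ve^{2k}T,$$
and $\tau>T$ w.h.p.

(d) The first claim follows from the compactness of $\mathcal R\times\Gamma$. For the second, cut $[0,T]$ into intervals of one period. The largest oscillation of $\ve W$ over these intervals is $O_P(\ve\sqrt{\log T})=o_P(1)$. By \eqref{near} and Gronwall's lemma, on each of them $X$ is within $o_P(1)$ of one turn of the orbit, uniformly over the intervals. The integral over one turn is continuous and positive on $\mathcal R$.

(e) The sets of pairs $(\theta,x)\in\mathcal R\times\Gamma$ with contact of order $m$ are compact and decrease with $m$. By analyticity their intersection is empty, so one of them is empty and (d) applies. The second claim is the classical lemma of Haj\'os, whose proof we recall. Some component of $V(\theta,\cdot)-V^*$ is a sum of $k\le2q_0$ distinct monomials $c_lx^{\gamma_l}$ with $c_1\neq0$. For $l\ge2$ choose $i_l$ with $\gamma_{l,i_l}\ne\gamma_{1,i_l}$. The operator $\prod_{l\ge2}(x_{i_l}\partial_{i_l}-\gamma_{l,i_l})$ has order $k-1$ and maps this sum to a nonzero multiple of $x^{\gamma_1}$, which has no zero on $\Gamma$.
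\end{proof}

\subsection{The penalized estimator}

The log-likelihood is
$$
\ell(\theta)=\frac1{\ve^2}\int_0^T\langle S_t(\theta,X),\de X_t\rangle-\frac1{2\ve^2}\int_0^T|S_t(\theta,X)|^2\de t .
$$
Choose $h=h_\ve$ such that $n=T/(2h)$ is an integer, and let $t_k=2kh$. For $0\le k<n$, let $\sqrt h\,\xi_k(\theta)$ and $\sqrt h\,\eta_k(\theta)$ be the increments of the residual process $\ve^{-1}(X_t-\int_0^tS_s(\theta,X)\de s)$ over $[t_k,t_k+h]$ and over $[t_k+h,t_{k+1}]$. At $\theta^*$ we obtain independent standard Gaussian vectors, denoted by $\xi_k,\eta_k$.

For $|\alpha|\le m$ let $H_\alpha(y)=Q_\alpha(y)e^{-|y|^2/2}$, where $Q_\alpha$ is the polynomial of degree at most $m$ such that
\begin{equation}\label{dual}
E[H_\alpha(\xi_k)\xi_k^\gamma]=\alpha!\,{\bf 1}_{\{\gamma=\alpha\}},\qquad|\gamma|\le m .
\end{equation}
It exists because the Gram matrix of the monomials is nonsingular. Let $\psi(y)=\sqrt e\,(\sin y_1,\dots,\sin y_d)$, so that $E\psi(\eta_k)=0$ and the Jacobian $\psi'(\eta_k)$ has mean equal to the identity. For $\delta>0$ write $\Theta(\delta)=\Theta\cap\delta\mathbb Z^q$, and set
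\begin{gather*}
G_{\alpha,\vartheta}(\theta)=\sum_{k=0}^{n-1}H_\alpha(\xi_k(\theta))\,\big\langle S^\alpha_{t_k}(\vartheta,X),\psi(\eta_k(\theta))\big\rangle,\\
\|G(\theta)\|=\max\{|G_{\alpha,\vartheta}(\theta)|:\ |\alpha|\le m,\ \vartheta\in\Theta(h)\}.
\end{gather*}
With $L=\log((2+T)/\ve)$, the penalized contrast is
\begin{equation}\label{contrast}
Z_\ve(\theta)=-\frac{\ell(\theta)}{L}+\frac{h\|G(\theta)\|}{\sqrt T+L}+\lambda_\ve\sum_{j=1}^q{\bf 1}_{\{\theta_j\ne0\}} .
\end{equation}
Let $\hat\theta^\ve$ minimize $Z_\ve$ over the grid $\Theta(\delta_\ve)$, where $\delta_\ve=\ve/\sqrt{1+T}$. The selected submodel and the final estimator are
$$
\hat J=J(\hat\theta^\ve),\qquad\tilde\theta^\ve\in\arg\max_{\theta\in\bar\Theta_{\hat J}}\ell(\theta).
$$
Thus $\tilde\theta^\ve$ is an adaptive Lasso whose weights are $0$ on $\hat J$ and $\infty$ elsewhere.

The second term of \eqref{contrast} works as follows. The noise in the first half of a block displaces the state. If $\theta$ gives the drift a wrong derivative of order $\alpha$, the displacement leaves a trace in the next residual, and $H_\alpha$ isolates that trace.

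The relevant signal-to-noise ratio is
$$
\rho_\ve=\frac{T\ve^{m-1}}{\sqrt T+L}.
$$
Since $\sqrt T+L$ has the order of $\sqrt T+\log(1/\ve)$, condition \eqref{horizon} is equivalent to $\rho_\ve\to\infty$.

\begin{assumption}\label{A4}
$\ve\le h\to0$, $\lambda_\ve\to\infty$ and $\lambda_\ve=o(h^{(m+1)/2}\rho_\ve)$.
\end{assumption}

This can be met exactly when \eqref{horizon} holds: take $\lambda_\ve=\log\min(\rho_\ve,1/\ve)$ and $h\sim1/\lambda_\ve$. The order $m$ need not be known either, because Assumption \ref{A3} weakens as $m$ grows. If the coefficients are smooth and $T$ is at most a power of $1/\ve$, one takes the largest $m$ that satisfies \eqref{horizon}.

\section{Asymptotic properties of the estimator}\label{s3}

Multiply $V$ and $K$ by a smooth compactly supported function of $x$ equal to one for $|x|\le R$. This changes neither the path nor the estimators on the event in Assumption \ref{A2}. We may therefore suppose in this section that the bounds of Assumption \ref{A1} hold for all $x$. Then, for $|\alpha|\le m$, $S^\alpha_t$ is bounded and Lipschitz in $\theta$, and every continuous path $Y$ satisfies
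\begin{equation}\label{lip}
|S^\alpha_t(\theta,Y)-S^\alpha_s(\theta,Y)|\le C(|t-s|+|Y_t-Y_s|).
\end{equation}
We shall use the decomposition
\begin{equation}\label{lik}
\ell(\theta^*)-\ell(\theta)=M(\theta)+\tfrac12\D(\theta),\qquad M(\theta)=\frac1\ve\int_0^T\langle g_t(\theta),\de W_t\rangle .
\end{equation}

\subsection{Consistency in variable selection}

Fix $\theta$, and let $\ve\le h\le1/2$. We have $\xi_k(\theta)=\xi_k+D_k'$ and $\eta_k(\theta)=\eta_k+D_k''$, where
$$
D_k'=\frac1{\ve\sqrt h}\int_{t_k}^{t_k+h}g_t\,\de t,\qquad D_k''=\frac1{\ve\sqrt h}\int_{t_k+h}^{t_{k+1}}g_t\,\de t .
$$
Put $D_k=(D_k',D_k'')$. By the Cauchy--Schwarz inequality, $\sum_k|D_k|^2\le\D(\theta)$. Let $E_k$ and $P_k$ denote conditioning on $\mathcal F_{t_k}$, and put
$$\sigma_k^2=E_k|D_k|^2,\qquad s_j=\ve^{j-1}h^{(j+1)/2}.$$

\begin{lemma}\label{block}
For $|\alpha|\le m$ and $0\le k<n$,
\begin{gather}
\big|E_k[H_\alpha(\xi_k)\psi'(\eta_k)D_k'']-s_{|\alpha|}\,g^\alpha_{t_k}\big|\le Cs_{|\alpha|}h,\label{b1}\\
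E_k\exp(-|D_k|^2)\le\exp(-c\sigma_k^2).\label{b2}
\end{gather}
\end{lemma}

\begin{proof}
On $[t_k,t_{k+1}]$ write $W_t-W_{t_k}=\sqrt h\,\xi_k\varpi(t)+\bar W_t$, with $\varpi(t)=\min(1,(t-t_k)/h)$. Then $\xi_k$, $\bar W$ and $\mathcal F_{t_k}$ are independent, and $\eta_k$ is a function of $\bar W$. For $y\in\mathbb R^d$ let $Y(y)$ be the path which equals $X$ up to $t_k$ and then solves
$$
Y_t=X_{t_k}+\int_{t_k}^tS_s(\theta^*,Y)\de s+y\varpi(t)+\ve\bar W_t .
$$
Thus $X=Y(\ve\sqrt h\,\xi_k)$ up to time $t_{k+1}$. By Gronwall's lemma the derivatives of $Y$ in $y$ of orders $1,\dots,m+1$ are bounded by $C$. The integral extends over a time at most $2h$. Hence, for $t\in[t_k+h,t_{k+1}]$, the first derivative of $Y_t$ is the identity plus $O(h)$, and the higher ones are $O(h)$.

Fix such a $t$ and let $\Phi(y)=S_t(\theta^*,Y(y))-S_t(\theta,Y(y))$. Its derivatives up to order $m+1$ are bounded by $C$. The memory term depends on $y$ only through an integral over $[t_k,t]$. So the chain rule and \eqref{lip} give
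$$\partial^\alpha\Phi(0)=g^\alpha_{t_k}+O(h+\ve|\bar W_t|).$$
Expand $\Phi$ at zero to order $|\alpha|$ and integrate over $\xi_k$. By \eqref{dual} a single term of the Taylor polynomial survives, and the remainder contributes $O((\ve\sqrt h)^{|\alpha|+1})$. Therefore
$$
E\big[H_\alpha(\xi_k)g_t\mid\mathcal F_{t_k},\bar W\big]=(\ve\sqrt h)^{|\alpha|}\big\{g^\alpha_{t_k}+O(h+\ve|\bar W_t|)\big\}.
$$
Multiply by the bounded matrix $\psi'(\eta_k)$, whose mean is the identity, and integrate over $\bar W$ and $t$. This proves \eqref{b1}.

Given $\mathcal F_{t_k}$, Gronwall's lemma shows that $D_k$ is a function of the path $(W_{t_k+s}-W_{t_k})_{s\le2h}$ with Lipschitz constant at most $C_0$ for the uniform norm. Here $C_0$ does not depend on $\ve$, because the factor $1/\ve$ in $D_k$ cancels the factor $\ve$ in front of $W$. Every real function $F$ with this Lipschitz property satisfies
$$
{\rm Var}_k\,F\le C_0^2P_k(F\ne0),\qquad P_k(F\le E_kF-u)\le e^{-u^2/(2C_0^2)},\quad u>0.
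$$
The first bound is the Gaussian Poincar\'e inequality, together with the fact that the gradient vanishes almost everywhere on $\{F=0\}$. The second is Gaussian concentration \citep[Chapters 4 and 5]{Bog}.

Take $F=(|D_k|-1)_+$, $p=P_k(F\ne0)$ and $b=E_k(1\wedge|D_k|^2)\ge p$. If $p\le1/2$, then $(E_kF)^2\le\frac12E_kF^2$, so $E_kF^2\le2C_0^2p$ and $\sigma_k^2\le2b+2E_kF^2\le Cb$. If $p>1/2$, then $b>1/2$. In both cases $b\ge c(1\wedge\sigma_k^2)$. Since $E_ke^{-|D_k|^2}\le1-b/2$, this proves \eqref{b2} for $\sigma_k$ in any bounded range.

If $\sigma_k\ge4C_0$, the variance bound gives $E_k|D_k|\ge3\sigma_k/4$. Splitting according to whether $|D_k|>\sigma_k/2$, we get
$$E_ke^{-|D_k|^2}\le e^{-\sigma_k^2/4}+e^{-\sigma_k^2/(32C_0^2)}.$$
This proves \eqref{b2} for all sufficiently large $\sigma_k$.
\end{proof}

The next lemma linearizes $G$ at every $\theta$, near $\theta^*$ or not. Its error involves $\D(\theta)$, which the likelihood term of \eqref{contrast} will absorb.

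\begin{lemma}\label{lin}
For given $\theta,\alpha,\vartheta$ and $u>0$, with probability at least $1-3e^{-u}$,
$$
\Big|G_{\alpha,\vartheta}(\theta)-G_{\alpha,\vartheta}(\theta^*)-s_{|\alpha|}\sum_k\langle S^\alpha_{t_k}(\vartheta,X),g^\alpha_{t_k}\rangle\Big|\le C\big(s_{|\alpha|}nh+\D(\theta)+u\big).
$$
\end{lemma}

\begin{proof}
By \eqref{b2}, $\exp\sum_{k<j}(c\sigma_k^2-|D_k|^2)$ is a supermartingale in $j$. So, with probability at least $1-e^{-u}$,
\begin{equation}\label{sig}
\sum_k\sigma_k^2\le C(\D(\theta)+u).
\end{equation}
Let $f_k=S^\alpha_{t_k}(\vartheta,X)$, and let $\Delta_k$ be the $k$th term of $G_{\alpha,\vartheta}(\theta)-G_{\alpha,\vartheta}(\theta^*)$. The functions $H_\alpha,\psi$ are bounded together with their first two derivatives. Hence $|\Delta_k|\le C(1\wedge|D_k|)$ and
$$
\Delta_k=\langle\nabla H_\alpha(\xi_k),D_k'\rangle\langle f_k,\psi(\eta_k)\rangle+H_\alpha(\xi_k)\langle f_k,\psi'(\eta_k)D_k''\rangle+O(|D_k|^2).
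$$
The first term has mean zero given $\mathcal F_{t_k+h}$. By \eqref{b1},
\begin{equation}\label{mean}
|E_k\Delta_k-s_{|\alpha|}\langle f_k,g^\alpha_{t_k}\rangle|\le C(s_{|\alpha|}h+\sigma_k^2).
\end{equation}
The differences $\Delta_k-E_k\Delta_k$ are bounded by a constant $C_1$ and have conditional variance at most $C\sigma_k^2$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get
$$E_k\exp\{\pm(\Delta_k-E_k\Delta_k)/C_1\}\le\exp(C\sigma_k^2).$$
The two associated supermartingales show that, with probability at least $1-2e^{-u}$, we have $|\sum_k(\Delta_k-E_k\Delta_k)|\le C(\sum_k\sigma_k^2+u)$. Combine this with \eqref{sig} and \eqref{mean}.
\end{proof}

\begin{theorem}\label{sel}
Under Assumptions \ref{A1}--\ref{A4}, $P(\hat J=J^*)\to1$.
\end{theorem}

\begin{proof}
We first list four bounds that hold simultaneously w.h.p. There are at most $Ce^{2qL}$ triples $(\theta,\alpha,\vartheta)$ with $\theta\in\Theta(\delta_\ve)$, $|\alpha|\le m$ and $\vartheta\in\Theta(h)$. Taking $u=(2q+1)L$, the bound of Lemma \ref{lin} holds for all of them.

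Second, $\exp(\pm M(\theta)/2-\D(\theta)/8)$ has mean at most one. So $|M(\theta)|\le\D(\theta)/4+2u$ on the whole grid, and by \eqref{lik}
\begin{equation}\label{two}
\tfrac14\D(\theta)-CL\le\ell(\theta^*)-\ell(\theta)\le\tfrac34\D(\theta)+CL,\qquad\theta\in\Theta(\delta_\ve).
\end{equation}
Third, $G_{\alpha,\vartheta}(\theta^*)$ is a sum of $n$ bounded martingale differences. By Azuma's inequality, outside an event of probability $Ch^{-q}e^{-c/h}$,
\begin{equation}\label{G0}
h\|G(\theta^*)\|\le\sqrt T .
\end{equation}
Fourth, by \eqref{lip}, replacing $t$ by $t_k$ on each block changes the average in Assumption \ref{A3} by at most
$$Ch+\frac{C\ve}T\sum_k\int_{t_k}^{t_{k+1}}|W_t-W_{t_k}|\de t=o_P(1),$$
uniformly in $\theta$. Hence
\begin{equation}\label{riem}
\sum_{|\alpha|\le m}\sum_k|g^\alpha_{t_k}(\theta)|^2\ge\kappa n/2,\qquad\theta\in\mathcal R .
\end{equation}

We work on the intersection of these events, with $\ve$ small. Let
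$$
Z^0(\theta)=\frac{\ell(\theta^*)-\ell(\theta)}L+\frac{h\|G(\theta)\|}{\sqrt T+L}.
$$
Rounding $\theta^*$ gives a grid point $\theta^\circ$ with support $J^*$ and $\D(\theta^\circ)\le CT\delta_\ve^2/\ve^2\le C$. For this point
$$\|G(\theta^\circ)\|\le\|G(\theta^*)\|+C\sum_k|D_k|\le\|G(\theta^*)\|+C\sqrt n.$$
By \eqref{two} and \eqref{G0}, $Z^0(\theta^\circ)\le C$. Consequently
\begin{equation}\label{basic}
Z^0(\hat\theta^\ve)+\lambda_\ve\#\hat J\le C+\lambda_\ve q_0 .
\end{equation}
By \eqref{two}, $Z^0\ge-C$ on the grid. As $\lambda_\ve\to\infty$, it follows that $\#\hat J\le q_0$.

It remains to exclude the grid points $\theta\in\mathcal R$. Since $\Theta$ is bounded, open and convex, there are $\vartheta_1,\vartheta_2\in\Theta(h)$ within $Ch$ of $\theta^*$ and $\theta$ respectively. Then
$$g^\alpha_{t_k}=S^\alpha_{t_k}(\vartheta_1,X)-S^\alpha_{t_k}(\vartheta_2,X)+O(h).$$
Substituting this for one factor of each square in \eqref{riem}, we find $\alpha$ and $\vartheta\in\{\vartheta_1,\vartheta_2\}$ with $|\sum_k\langle S^\alpha_{t_k}(\vartheta,X),g^\alpha_{t_k}\rangle|\ge cn$. Since $s_{|\alpha|}\ge s_m$ and $h\to0$, Lemma \ref{lin} gives
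$$
\|G(\theta)\|\ge\tfrac c2\,ns_m-\|G(\theta^*)\|-C(\D(\theta)+L).
$$
Using \eqref{two}, \eqref{G0} and $nh=T/2$, we conclude that
$$
Z^0(\theta)\ge\Big(\frac14-Ch\Big)\frac{\D(\theta)}L+\frac c4\,h^{(m+1)/2}\rho_\ve-C .
$$
The first term is nonnegative. By Assumption \ref{A4} the rest exceeds the right side of \eqref{basic}. So $\hat\theta^\ve\notin\mathcal R$, and $\hat J=J^*$.
\end{proof}

\begin{remark}\label{univ}
Drop Assumption \ref{A3} and the last condition of Assumption \ref{A4}. By \eqref{two} and \eqref{basic}, we still have $\#\hat J\le q_0$ w.h.p. Moreover $\hat J=J^*$ w.h.p.\ whenever $\inf_{\theta\in\mathcal R}\D(\theta)/(\lambda_\ve L)\to\infty$ in probability. So the estimator also profits from information carried by a short transient.
\end{remark}

\subsection{Asymptotic distribution and oracle properties}

In this subsection vectors and gradients refer to the coordinates in $J^*$, and $\dot S_t(\theta)$ is the $d\times q_0$ matrix of derivatives of $S_t(\theta,X)$. We give the limit law in two situations. Both concern the true submodel only.

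\emph{Regular case.} W.h.p.\ $\ve^2\D(\theta)/T\ge c|\theta-\theta^*|^2$ on $\bar\Theta_{J^*}$, and the matrix $T^{-1}\int_0^T\dot S_t(\theta^*)^\top\dot S_t(\theta^*)\de t$ converges in probability to a non random matrix $I_{11}$. Letting $\theta\to\theta^*$ shows that $I_{11}$ is positive definite.

\emph{Equilibrium case.} The model is autonomous with $V=V_0+\sum_j\theta_jA_j$, $m\ge1$ and $\ve^2\log T\to0$. Further, $V^*(x_0)=0$ and the Jacobian $B$ of $V^*$ at $x_0$ has eigenvalues with negative real parts. No nontrivial combination of the $A_j$, $j\in J^*$, vanishes at $x_0$ with all its derivatives up to order $m$.

In the second case, filter $\mathbb R^{q_0}$ by the order of vanishing of $\sum_ju_jA_j$ at $x_0$, and take a basis $u^1,\dots,u^{q_0}$ adapted to this filtration. Then
$$
\sum_{j\in J^*}u^l_jA_j(x_0+y)=R_l(y)+O(|y|^{i_l+1}),
$$
where the $R_l$ are linearly independent homogeneous polynomial fields of degrees $i_l\le m$. Let $\nu$ be the invariant Gaussian law of $\de Y=BY\de t+\de W$. The matrix $\Sigma=(\int\langle R_l,R_{l'}\rangle\de\nu)_{l,l'}$ is positive definite.

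\begin{theorem}[Oracle properties]\label{oracle}
Let Assumptions \ref{A1}--\ref{A3} and condition \eqref{horizon} hold, and tune the estimator as in Assumption \ref{A4}.
\begin{itemize}
\item[(i)] W.h.p.\ $\hat J=J^*$ and $\tilde\theta^\ve$ is a maximum likelihood estimator of the true submodel. In particular $\tilde\theta^\ve_j=0$ for all $j\notin J^*$.
\item[(ii)] In the regular case,
$$\sqrt T\,\ve^{-1}(\tilde\theta^\ve-\theta^*)_{J^*}\to_dN_{q_0}(0,I_{11}^{-1}).$$
\item[(iii)] In the equilibrium case, writing $(\tilde\theta^\ve-\theta^*)_{J^*}=\sum_lz_lu^l$,
$$\big(\sqrt T\,\ve^{i_l-1}z_l\big)_{l\le q_0}\to_dN_{q_0}(0,\Sigma^{-1}).$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $\zeta(\theta)=T^{-1/2}\int_0^T\dot S_t(\theta)^\top\de W_t$. The Burkholder--Davis--Gundy inequality gives $E|\zeta(\theta)|^r\le C_r$ and $E|\zeta(\theta)-\zeta(\theta')|^r\le C_r|\theta-\theta'|^r$ for all $r\ge2$. By Kolmogorov's criterion, $\zeta$ has a version whose supremum and $\frac12$-H\"older constant are $O_P(1)$. By the stochastic Fubini theorem, $M$ has a $C^1$ version with $\nabla M=-\sqrt T\ve^{-1}\zeta$. The same argument applies to all $q$ coordinates, so $\tilde\theta^\ve$ is well defined. Part (i) now follows from Theorem \ref{sel}.

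(ii) Let $v=\tilde\theta^\ve-\theta^*$. W.h.p.\ $\ell(\tilde\theta^\ve)\ge\ell(\theta^*)$, and \eqref{lik} gives
$$cT\ve^{-2}|v|^2\le2\sqrt T\ve^{-1}|v|\sup|\zeta|.$$
Thus $v=O_P(\ve/\sqrt T)$ and $\tilde\theta^\ve\in\Theta$ w.h.p. The likelihood equation reads
$$
\zeta(\tilde\theta^\ve)=-\frac1{\ve\sqrt T}\int_0^T\dot S_t(\tilde\theta^\ve)^\top g_t(\tilde\theta^\ve)\de t=(I_{11}+o_P(1))\frac{\sqrt T}\ve v .
$$
The left side is $\zeta(\theta^*)+o_P(1)$. The bracket of $\zeta(\theta^*)$ tends to $I_{11}$, so $\zeta(\theta^*)\to_dN_{q_0}(0,I_{11})$ by the central limit theorem for continuous martingales.

(iii) Let $Y=(X-x_0)/\ve$, so that $\de Y=(BY+O(\ve|Y|^2))\de t+\de W$. The operator $\langle By,\nabla\rangle$ is invertible on homogeneous polynomials of each positive degree, since its eigenvalues there are sums of eigenvalues of $B$. By induction on the degree, for every polynomial $Q$ there is a polynomial $f$ with
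$$\langle By,\nabla f\rangle+\tfrac12\Delta f=Q-\int Q\,\de\nu.$$
Apply It\^o's formula to $f(Y_t)$. By \eqref{mom} with $\Gamma=\{x_0\}$, both $f(Y_T)$ and the stochastic integral are $O_P(\sqrt T)$, and the error in the drift contributes $O_P(\ve T)$. Since $T\to\infty$,
\begin{equation}\label{erg}
\frac1T\int_0^TQ(Y_t)\de t\to\int Q\,\de\nu\quad\text{in probability}.
\end{equation}
Put $R^\ve_l(y)=\ve^{-i_l}\sum_ju^l_jA_j(x_0+\ve y)=R_l(y)+O(\ve|y|^{i_l+1})$. In the coordinates $w_l=\sqrt T\ve^{i_l-1}z_l$, the function $\ell-\ell(\theta^*)$ equals $w^\top N-\frac12w^\top\Sigma_\ve w$. Here $N_l=T^{-1/2}\int_0^T\langle R_l^\ve(Y_t),\de W_t\rangle$ and $\Sigma_\ve$ is the bracket of $N$. By \eqref{mom} and \eqref{erg}, $\Sigma_\ve\to\Sigma$. So the unconstrained maximizer $\Sigma_\ve^{-1}N$ converges in law to $N_{q_0}(0,\Sigma^{-1})$. It corresponds to a point of $\Theta$ w.h.p., because $\sqrt T\ve^{m-1}\to\infty$.
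\end{proof}

\begin{remark}
Consider the setting of \citet{DGI}: $d=1$, $T$ is fixed, and the distance is that of $L_2(\mu)$. Suppose only that $x(\theta)\ne x(\theta^*)$ for the $\theta\ne\theta^*$ in $\bar\Theta$ with at most $q_0$ non-null entries, and that the $q_0\times q_0$ Gram matrix $\mathcal I_{11}$ of $\dot x$ in $L_2(\mu)$ is nonsingular. Then Proposition \ref{check}(a) applies.

Let $F_t$ be $\dot S_t(\theta^*)$ evaluated along $x(\theta^*)$. The first-order noise term $x^{(1)}$ and the derivative $\dot x$ solve the same linear equation, with forcings $\de W_t$ and $F_t\de t$. So their limit variable $\mathcal I_{11}^{-1}\int x^{(1)}_t\dot x_t\,\mu(\de t)$ equals $\int\Psi_t\de W_t$, with $\Psi$ non random and $\int\Psi_tF_t\de t$ equal to the identity. Hence $TI_{11}=\int F_t^\top F_t\de t$ is nonsingular. The quadratic lower bound of the regular case then holds along $x(\theta^*)$ by compactness. It passes to $X$, because the substitution changes $g_t$ by at most $C|\theta-\theta^*|\sup_t|X_t-x_t(\theta^*)|$.

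Thus (i) and (ii) hold. By the Gauss--Markov inequality, the limit covariance $(TI_{11})^{-1}$ of $\ve^{-1}(\tilde\theta^\ve-\theta^*)_{J^*}$ is at most theirs, which is $\int\Psi_t\Psi_t^\top\de t$. For a constant drift, $T=1$ and Lebesgue $\mu$, the two variances are $1$ and $6/5$.
\end{remark}

\begin{remark}
Return to \eqref{circle}, with $x_0=(1,0)$ and all monomials of degree at most three as candidates. If the linear field is true, no competitor follows the same trajectory, and a fixed $T$ suffices. If the cubic field is true, the linear one is a sparser competitor with the same trajectory. However, a cubic that vanishes on the circle together with its gradient is zero. Also $\de|X|^2=2\ve^2\de t+2\ve\langle X,\de W\rangle$, so \eqref{near} holds for the circle when $\ve^2T\to0$. Proposition \ref{check}(d) applies with $m=1$, and the cubic field is selected w.h.p.\ for $\log(1/\ve)\ll T\ll\ve^{-2}$.
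\end{remark}

\section{Optimality of the observation horizon}\label{s4}

A \emph{selector} is any subset of $\{1,\dots,q\}$ computed from the observation. It is consistent at $\theta$ if it equals $J(\theta)$ with $P_\theta$-probability tending to one. Part (iii) below shows that \eqref{horizon} cannot be weakened for any $m\geq1$. Part (ii) shows that for $m\ge2$ it is the right condition at each stable equilibrium or cycle. For $m=1$ we claim optimality only over the class of models.

\begin{theorem}\label{lower}
Let Assumption \ref{A1} hold, and in (ii) and (iii) let $\ve^2\log T\to0$.
\begin{itemize}
\item[(i)] Let Assumption \ref{A2} hold and $J(\theta)\ne J^*$. If some selector is consistent at both $\theta^*$ and $\theta$, then $\D(\theta)\to\infty$ in $P$-probability.
\item[(ii)] Let the model be autonomous, and let $\Gamma\ni x_0$ be a stable equilibrium or periodic orbit. Suppose that $m\ge2$ is the least integer such that no competitor has contact of order $m$ along the whole of $\Gamma$. If $T\ve^{2m-2}\to\infty$, then $\hat J$, tuned as in Assumption \ref{A4}, is consistent at $\theta^*$. Otherwise every selector that is consistent at $\theta^*$ fails at some competitor.
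\item[(iii)] For every $m\ge1$ there is a model with polynomial drift, satisfying Assumptions \ref{A1}--\ref{A3} at all points of $\Theta$, in which a selector consistent on all of $\Theta$ exists if and only if \eqref{horizon} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Otherwise there are $b,c>0$ such that $P(\D(\theta)\le b)\ge3c$ along a subsequence. Stopping the martingale when its bracket exceeds $b$ gives $P(|M(\theta)|>b',\,\D(\theta)\le b)\le b/b'^2\le c$ for large $b'$. So for small $\ve$ the event
$$\{\D(\theta)\le b,\ |M(\theta)|\le b',\ \sup_t|X_t|<R\}$$
has probability at least $c$. On it the density of $P_\theta$ with respect to $P$ is at least $e^{-b'-b/2}$, by \eqref{lik}. A selector consistent at $\theta^*$ therefore returns $J^*$ with $P_\theta$-probability at least $e^{-b'-b/2}(c-o(1))$.

(ii) The first claim follows from Proposition \ref{check}(c),(d) and Theorem \ref{sel}. By the minimality of $m$, some competitor $\theta$ has contact of order $m-1$ along $\Gamma$. Then $|V(\theta,x)-V^*(x)|\le C\dist(x,\Gamma)^m$ near $\Gamma$, and \eqref{mom} gives $\D(\theta)=O_P(T\ve^{2m-2})$. Now apply (i).

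(iii) For $m\ge2$ take $d=1$, $x_0=0$, $\Theta=(-2,2)^2$ and
$$
V(\theta,x)=\theta_1+\theta_2(1+x^m)-1-x-x^{2m+1}.
$$
For $m=1$ take $d=2$, $x_0=0$, $\Theta=(-2,2)^3$ and
$$
V(\theta,x)=\begin{pmatrix}\theta_1+\theta_2&\theta_3\\ \theta_3&\theta_1-\theta_2\end{pmatrix}x-|x|^2x .
$$
Proposition \ref{check}(b), with $U=|x|^2$, and Proposition \ref{check}(d) give the assumptions at every point. So \eqref{horizon} is sufficient.

In the first model, $0$ is a stable equilibrium for $\theta^*=(1,0)$, and the field of $\theta=(0,1)$ differs from $V^*$ by $x^m$. Necessity follows from \eqref{mom} and (i).

In the second model we compare a source with a mixture of saddles. This is suggested by the inconsistency of least squares under repeated explosive roots \citep{PM}. Suppose that $T\le a\log(1/\ve)$ along a subsequence, with $a\ge1$. Let
$$b=1/(4a),\qquad\theta^*=(b,0,0),\qquad\theta^\phi=(0,b\cos\phi,b\sin\phi).$$
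The matrix of $\theta^\phi$ is $b\Pi$, where $\Pi$ is a reflection, so $\Pi^2=I$ and ${\rm tr}\,\Pi=0$. Let $\omega$ be the polar angle of $X_T$, and put
$$y=\frac{b|X_T|^2}{2\ve^2},\qquad r=\frac{2b}{\ve^2}\int_0^T|X_t|^4\de t.$$
It\^o's formula for $\langle(\Pi-I)X_t,X_t\rangle$ gives
\begin{align*}
\ell(\theta^\phi)-\ell(\theta^*)&=bT-y(1-\cos(2\omega-\phi))-\frac b{\ve^2}\int_0^T|X_t|^2\langle(I-\Pi)X_t,X_t\rangle\de t\\
&\ge bT-y(1-\cos(2\omega-\phi))-r .
\end{align*}
Let $\bar P$ be the average of $P_{\theta^\phi}$ over $\phi\in[0,2\pi]$. Keeping only the angles within $(1+y)^{-1/2}$ of $2\omega$, we get
\begin{equation}\label{mix}
\frac{\de\bar P}{\de P}\ge\frac{e^{bT-r-1/2}}{\pi\sqrt{1+y}} .
\end{equation}
Under $P$ the moments $\mu_j(t)=E|X_t|^{2j}$ satisfy $\mu_1'\le2b\mu_1+2\ve^2$ and $\mu_2'\le4b\mu_2+8\ve^2\mu_1$. Hence
$$\mu_1(t)\le\ve^2(e^{2bt}-1)/b,\qquad\mu_2(t)\le8\ve^4t^2e^{4bt}.$$
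It follows that $E(1+y)\le e^{2bT}$ and, since $e^{4bT}\le1/\ve$, that $Er\le16\ve T^3\to0$. By Markov's inequality, with $P$-probability at least $1/2$ we have $1+y\le4e^{2bT}$ and $r\le1$. On this event the right side of \eqref{mix} is at least $c_0=e^{-3/2}/(2\pi)$.

A selector consistent at $\theta^*$ thus returns $\{1\}$ with $\bar P$-probability at least $c_0/2-o(1)$. If it were consistent at every $\theta^\phi$, this probability would tend to zero by dominated convergence.
\end{proof}

Finally, we show that the residual term in \eqref{contrast} cannot be omitted. Consider the penalized likelihood estimators
\begin{equation}\label{pl}
\arg\min_{\theta\in\bar\Theta}\Big\{-\ell(\theta)+\Lambda_\ve\sum_{j=1}^q|\theta_j|^p\Big\},\qquad0\le p\le1,
\end{equation}
with $0^0=0$ and any non random $\Lambda_\ve\ge0$. They include AIC, BIC, the Lasso and the concave bridge estimators.

\begin{theorem}\label{fail}
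Let $m\ge2$, $T\ve^{2m-2}\to\infty$ and $T\ve^{2m-2}=o(\log(1/\ve))$. There is a smooth model, affine in $\theta$, with two parameter values satisfying Assumptions \ref{A1}--\ref{A3}, such that the support of \eqref{pl} is not consistent at both, whatever $p$ and $\Lambda_\ve$.
\end{theorem}

\begin{proof}
Let $\Theta=(-3,3)^4$, and let $X=(X',Y)\in\mathbb R^2\times\mathbb R$ start at zero and solve
\begin{align*}
\de X'&=\{w(|X'|)X'+\nabla F_\theta(X')\}\de t+\ve\de W',\\
\de Y&=(\theta_4Y^m-Y-Y^{2m+1})\de t+\ve\de W'',
\end{align*}
where $F_\theta(x)=\frac12\chi(x)(\theta_1x_1^2+2\theta_2x_1x_2+\theta_3x_2^2)$. The function $\chi$ is smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. The function $w$ is smooth, equal to $1$ on $[0,3]$ and to $-1$ on $[4,\infty)$.

The two values are $0$ and $(0,0,0,1)$. Assumption \ref{A2} follows from Proposition \ref{check}(b). Assumption \ref{A3} holds because the first value has no competitor, and all competitors of the second have $\theta_4=0$.

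Let $\theta^*=0$ and $t_\ve=\log(1/\ve)$. Until $|X'|$ reaches $3$,
$$
X'_t=\ve(e^t\Xi_0-\Xi_t),\qquad\Xi_t=\int_t^\infty e^{t-s}\de W'_s .
$$
The process $\Xi$ is stationary and Gaussian, so $\ve\sup_{t\le2t_\ve}|\Xi_t|\to0$ in probability. Hence, w.h.p., $|X'_t|\le1$ for $t\le t_\ve-\sqrt{t_\ve}$, and $|X'|$ reaches $3$ before $t_\ve+\sqrt{t_\ve}$. From then on it stays in $(2,5)$ w.h.p. This follows from the strong Markov property, rotation invariance and Proposition \ref{check}(b) with $U=(|x|-2)(|x|-5)$ and $u=0$.

Take a unit vector $v\perp\Xi_0$ and put $\theta=-2(v_1^2,v_1v_2,v_2^2,0)$, so that $F_\theta=-\chi\langle v,x\rangle^2$. It\^o's formula holds for all $F_\theta$ at once, by linearity, and gives
$$
\ell(\theta)-\ell(0)=\frac{F_\theta(X'_T)}{\ve^2}-\int_0^T\Big\{\frac{\Delta F_\theta}2+\frac{\langle\nabla F_\theta,x\rangle+\frac12|\nabla F_\theta|^2}{\ve^2}\Big\}(X'_t)\,\de t .
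$$
The expression in braces equals $-1$ for $|x|\le1$, vanishes for $|x|\ge2$, and is $O(1+\langle v,x\rangle^2/\ve^2)$ in between. Before $|X'|$ reaches $3$ we have $\langle v,X'_t\rangle=-\ve\langle v,\Xi_t\rangle$. So the times $|t-t_\ve|\le\sqrt{t_\ve}$ contribute $O_P(\sqrt{t_\ve})$, and
$$\ell(\theta)-\ell(0)=t_\ve(1+o_P(1)).$$
The penalty at this $\theta$ is at most $6\Lambda_\ve$. Consistency at $0$ therefore forces $\Lambda_\ve\ge t_\ve/7$ for small $\ve$.

Now let $\theta^*=(0,0,0,1)$. The log-likelihood is a function of $(\theta_1,\theta_2,\theta_3)$ plus $\theta_4(N+I)-\frac12\theta_4^2I$, where
$$N=\frac1\ve\int_0^TY_t^m\de W_t'',\qquad I=\frac1{\ve^2}\int_0^TY_t^{2m}\de t.$$
By \eqref{mom} applied to $Y$, $I=O_P(T\ve^{2m-2})$, and so $N+I=o_P(t_\ve)$. The penalty on $\theta_4$ is at least $t_\ve|\theta_4|/21$. Hence the fourth coordinate of \eqref{pl} is zero w.h.p., and the selected submodel is wrong.
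\end{proof}

By Theorem \ref{sel}, the selector $\hat J$ is consistent at both values over the same range of horizons.

\begin{thebibliography}{99}\small

\bibitem[Bogachev(1998)]{Bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Brunton et al.(2016)]{Brunton} S. L. Brunton, J. L. Proctor and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA}, 113:3932--3937, 2016.

\bibitem[De Gregorio and Iacus(2018)]{DGI} A. De Gregorio and S. M. Iacus. On penalized estimation for dynamical systems with small noise. \emph{Electron. J. Stat.}, 12:1614--1630, 2018. arXiv:0912.5078.

\bibitem[Freidlin and Wentzell(1998)]{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 2nd ed. Springer, 1998.

\bibitem[Khamaru et al.(2021)]{Khamaru} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

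\bibitem[Knight and Fu(2000)]{Knight} K. Knight and W. Fu. Asymptotics for lasso-type estimators. \emph{Ann. Statist.}, 28:1356--1378, 2000.

\bibitem[Kutoyants(1994)]{Kuto} Yu. Kutoyants. \emph{Identification of Dynamical Systems with Small Noise}. Kluwer, 1994.

\bibitem[Lai and Wei(1982)]{LaiWei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.

\bibitem[Mao and Huang(2020)]{Mao} M. Mao and G. Huang. The law of iterated logarithm for the estimations of diffusion-type processes. \emph{Adv. Difference Equ.}, 2020:33, 2020.

\bibitem[Marushkevych et al.(2025)]{MPP} D. Marushkevych, F. Pina and M. Podolskij. Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703, 2025.

\bibitem[Mirsaleh Kohan et al.(2026)]{MMT} L. Mirsaleh Kohan, M. Martcheva and N. Tuncer. Can dynamical systems be uniquely identified from time-series data? arXiv:2612.22495, 2026.

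\bibitem[Musavi et al.(2024)]{Musavi} N. Musavi, Z. Guo, G. Dullerud and Y. Li. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. arXiv:2411.00656, 2024.

\bibitem[Phillips and Magdalinos(2013)]{PM} P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory}, 29, 2013.

\bibitem[Suzuki and Yoshida(2018)]{SY} T. Suzuki and N. Yoshida. Penalized least squares approximation methods and their applications to stochastic processes. arXiv:1811.09016, 2018.

\bibitem[Tibshirani(1996)]{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B}, 58:267--288, 1996.

\bibitem[Velasco(2022)]{Velasco} C. Velasco. Estimation of time series models using residuals dependence measures. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Wang et al.(2026)]{Wang} Z. Wang, M. Li, Y. Xing and X. Zhu. An efficient sparse identification algorithm for stochastic systems with general observation sequences. \emph{Kybernetika}, 62:286--304, 2026.

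\bibitem[Yoshida and Yoshida(2024)]{YY} J. Yoshida and N. Yoshida. Penalized estimation for non-identifiable models. \emph{Ann. Inst. Statist. Math.}, 76, 2024.

\bibitem[Zou(2006)]{Zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.

\end{thebibliography}

\end{document}
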